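# On the Midpoints of Equalizing Maps and Their Consequences for Fairness and Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map is equalizing for several probability measures if it pushes them all forward to the same law. In algorithmic fairness, this is statistical parity. The average of two equalizing maps need not be equalizing, and we determine what it can be. For two continuous measures, or finitely many mutually singular continuous ones, an integrable map is such an average if and only if its group means agree. For bounded real maps, the two terms can be chosen bounded, with an optimal bound that grows linearly in the number of groups. We then allow an arbitrary protected attribute $S$ and prove that every bounded statistic that is mean-independent of $S$ is the sum of two statistics, each independent of $S$. Their best possible tails are given exactly by a quasi-analyticity condition. No auxiliary randomness is used. As applications, the convex hull of the equalizing maps contains every Borel map, and every martingale with uniformly bounded increments and atomless innovations is the difference of two adapted random walks.

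**Keywords:** push-forward, statistical parity, convexity, mean independence, coboundaries, martingales

## 1 Introduction

Averaging two fair predictors can produce an unfair one. This paper asks which predictors arise in this way. The answer is that *the only trace of fairness left in the average is the equality of the group means.*

Given probability measures $P_1,\dots,P_k$ on $\mathbb R^d$, a Borel map $f:\mathbb R^d\to\mathbb R^p$ is *equalizing* if $f_\sharp P_1=\dots=f_\sharp P_k$. De Lara, Deronzier, González-Sanz and Foy [6] proved that, for two distinct continuous measures, these maps never form a convex set. Their proof exhibits two equalizing maps whose midpoint is not equalizing. To recover convexity, they discuss weakening the constraint to the equality of means, as in [20].

We describe the set of all such midpoints. Among integrable maps, it is exactly the set defined by the weakened constraint (Theorem 3.6). This requires solving a simultaneous problem: finding one map $g$ such that the laws of $g$ and of $g+f$ do not depend on the group. For real, centered $f$ with $|f|\le1$, the optimal worst-case bound on $|g|$ lies between $k-1$ and $k$ (Theorem 3.5). With infinitely many groups, $g$ still exists for bounded $f$. A moment $\mathbb E\,e^{\omega(|g|)}<\infty$, with $\omega$ concave, can then be guaranteed if and only if $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$ (Theorem 3.9).

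The closest earlier result is due to Delbaen and Majumdar [8]. They represent a square-integrable vector with zero conditional mean as an *infinite series* of vectors, each independent of the conditioning σ-algebra. Delbaen [7] deduces that martingales are infinite sums of martingales with independent increments. For bounded vectors we replace the series by two terms, which is the minimum. We also show that two terms do not suffice in general for square-integrable vectors.

For a single measure, Kwapień's theorem [14] writes a bounded centered function as $g\circ T-g$ with $T$ measure preserving; see [1, 2, 3, 4] for complete proofs and extensions. Applied group by group, it produces laws of $g$ that depend on the group, so it does not give equalizing maps. At the level of couplings, Mao, Wang and Wang [15] show that three uniform variables can have any sum permitted by the convex order, while two cannot. Further borrowed ideas are credited where they are used.

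**Outline.**

- Section 2 sets up the problem and collects the tools.
- Section 3 gives the main construction (3.1) and applies it to finitely many groups (3.2) and to arbitrary attributes (3.3).
- Section 4 draws consequences for convex relaxations of fairness (4.1) and for martingales (4.2).
- Appendix A constructs a law of which every law on a given ball is a convolution factor.

## 2 Preliminaries

### 2.1 Notations and definitions

Let $\mathcal G$ be the class of Borel maps from $\mathbb R^d$ to $\mathbb R^p$, and $\mathcal E=\mathcal E(P_1,\dots,P_k)$ the set of equalizing maps. A measure is *continuous* if it charges no point. We write $\mathbb L(\cdot)$ for laws, $\|\cdot\|$ for the Euclidean norm, and $\hat\alpha(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\alpha(x)$. Balls are closed and centered at the origin.

The set $\mathcal E$ is stable under multiplication by scalars. Hence $f$ is a midpoint of two elements of $\mathcal E$ if and only if there is $g\in\mathcal E$ with $g+f\in\mathcal E$, in which case
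$$f=\tfrac12\big(2(g+f)\big)+\tfrac12(-2g).$$
The same criterion describes the points $(1-t)g_1+tg_2$ with $g_1,g_2\in\mathcal E$, for any $0<t<1$.

We mostly use the language of fairness. Let $X$ be a random vector of covariates, and let the attribute $S$ be a random element of a standard Borel space. **We assume throughout that $\mathbb L(X\mid S)$ is almost surely continuous.** The probability space carries the σ-algebra $\sigma(X,S)$. It is therefore atomless, and every random variable on it is a Borel function of $(X,S)$.

**Definition 2.1 (mask).** A random vector $G$ is a *mask* for the random vector $F$ in $\mathbb R^p$ if $G$ is independent of $S$ and $G+F$ is independent of $S$.

If $P_1,\dots,P_k$ are continuous and mutually singular, take $X\sim\frac1k\sum_iP_i$, choose disjoint Borel sets carrying the $P_i$, and let $S$ be the index of the set containing $X$. Then $f$ is a midpoint of two equalizing maps if and only if $f(X)$ has a mask. Mutual singularity is automatic when the attribute is an input of the predictor, as in [6].

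### 2.2 Classical tools

A *weight* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Weights are subadditive. We set
$$I(\omega):=\int_1^\infty\omega(t)\,t^{-2}\,dt.$$

**(T1) Lyapunov's theorem** [9]. On an atomless probability space, let $\Phi$ be an integrable random vector and $w_1,\dots,w_m\ge0$ random variables with sum $1$. There is a partition $E_1,\dots,E_m$ with $\mathbb E[\Phi\mathbf 1_{E_j}]=\mathbb E[\Phi w_j]$ for all $j$.

**(T2) Hobby–Rice theorem** [10]. If $\varphi:[0,1]\to\mathbb R^q$ is integrable, there are $0=t_0\le\dots\le t_{q+1}=1$ with $\sum_{j=0}^q(-1)^j\int_{t_j}^{t_{j+1}}\varphi=0$.

**(T3) Selection** [13, Theorem 18.18]. A Borel subset of a product of Polish spaces with compact sections has a Borel projection and admits a Borel selection over it.

**(T4) Transfer** [12]. For random elements $Y,A$ of standard Borel spaces, there is a Borel map $\Psi$ such that $(Y',\Psi(Y',W))$ has the law of $(Y,A)$ whenever $Y'$ has the law of $Y$ and $W$ is uniform on $[0,1]$ and independent of $Y'$.

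**(T5) Ingham's theorem** [11]. For a weight $\omega$, there is a nonzero continuous compactly supported $\psi$ on $\mathbb R$ with $\hat\psi(x)=O(e^{-\omega(|x|)})$ if and only if $I(\omega)<\infty$.

**(T6) Vertices.** Given finitely many points $m_l\in\mathbb R^p$, every probability vector $(\lambda_l)$ is a convex combination of probability vectors that have the same barycenter $\sum_l\lambda_lm_l$ and at most $p+1$ nonzero entries. Indeed, the vectors with that barycenter form a polytope cut from the orthant by $p+1$ equations.

### 2.3 Mask calculus

A mask forces the group means to agree, even when the mask is not integrable. This is Simons's observation [19].

**Proposition 2.2 (necessary condition).** *If a real random variable $F$ has a mask, then $\mathbb E[F\mid E]$ takes the same value for all non-null $E\in\sigma(S)$ for which it exists in $[-\infty,\infty]$.*

*Proof.* Let $T_n$ be the projection onto $[-n,n]$ and put $F_n:=T_n(G+F)-T_n(G)$. Then $\mathbb E[F_n\mid E]$ does not depend on $E$. Moreover $F_n^+\uparrow F^+$ and $F_n^-\uparrow F^-$, so monotone convergence concludes. ∎

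The counterpart of a mask for laws is the following.

**Definition 2.3 (absorption).** A law $\alpha$ *absorbs* a law $\mu$ if, on some probability space, there is a pair $(A,D)$ with $D\sim\mu$, $A\sim\alpha$ and $A+D\sim\alpha$.

If $\alpha$ absorbs $\mu$, then so does $\alpha*\alpha'$ for any law $\alpha'$: add an independent vector to $A$. The next lemma is a version for laws of the Steinitz-type estimates in [4]. We give a direct proof.

**Lemma 2.4 (absorbing one law).** *Every centered, finitely supported law in the ball of radius $r$ of $\mathbb R^p$ is absorbed by a law supported in the ball of radius $pr$.*

*Proof.* By (T6) and mixing, it suffices to treat $\mu=\sum_{j=0}^p\lambda_j\delta_{m_j}$. Let $J\sim\lambda$ and $\tau_0,\dots,\tau_p$ be independent, with each $\tau_j$ uniform on $[0,1]$. Put $D:=m_J$ and $A:=\sum_{j\ne J}\tau_jm_j$, so that $\|A\|\le pr$. The characteristic function $\varphi_j$ of $\tau_jm_j$ satisfies $e^{\mathrm i\langle\xi,m_j\rangle}-1=\mathrm i\langle\xi,m_j\rangle\varphi_j(\xi)$. Therefore
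$$\mathbb E\,e^{\mathrm i\langle\xi,A+D\rangle}-\mathbb E\,e^{\mathrm i\langle\xi,A\rangle}=\mathrm i\Big\langle\xi,\sum_j\lambda_jm_j\Big\rangle\prod_{l=0}^p\varphi_l(\xi)=0.\qquad∎$$

## 3 The shape of the set of midpoints

### 3.1 Masks without randomization

We begin with a case where a mask can be written down.

**Example 3.1 (simple masks).** Let $S\in\{1,\dots,k\}$, and let $\zeta_1,\dots,\zeta_k$ be independent fair signs, independent of $S$. For real numbers $a_1,\dots,a_k$, put $F:=2a_S\zeta_S$. Then $G:=-\sum_ia_i\zeta_i$ is a mask, because adding $F$ only reverses one of the signs.

Each group in this example simulates the noise that the other groups need. That uses randomness independent of $(F,S)$, and there is none when $(F,S)$ determines $X$. We get around this by revealing $F$ gradually and drawing the noise for each stage from the later stages. Expanding a function into rapidly decreasing martingale differences goes back to Kwapień [14].

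**Definition 3.2 (resolution).** Let $\|F\|\le1$ and $\mathbb E[F\mid S]=0$. Let $\varepsilon_0=1$, and let $\varepsilon_1,\varepsilon_2,\dots$ be positive and tend to $0$. Given finitely valued variables $(U_n,J_n,B_n)_{n\ge1}$, set $\mathcal H_0:=\sigma(S)$ and
$$\mathcal I_n:=\mathcal H_{n-1}\vee\sigma(U_n),\qquad\mathcal J_n:=\mathcal I_n\vee\sigma(J_n),\qquad\mathcal H_n:=\mathcal J_n\vee\sigma(B_n).$$
These variables form a *resolution* of $F$ if, for every $n$:

- (a) $U_n$ is independent of $\mathcal H_{n-1}$, and $\mathbb E[F\mid\mathcal I_n]=\mathbb E[F\mid\mathcal H_{n-1}]$;
- (b) $\|F-\mathbb E[F\mid\mathcal J_n]\|\le\varepsilon_n$;
- (c) $B_n$ is a fair bit independent of $\mathcal J_n$, and $\mathbb E[F\mid\mathcal H_n]=\mathbb E[F\mid\mathcal J_n]$.

For a resolution, put
$$D_n:=\mathbb E[F\mid\mathcal J_n]-\mathbb E[F\mid\mathcal I_n],\qquad\mu_n:=\mathbb L(D_n\mid\mathcal I_n).$$
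The series $\sum_nD_n$ telescopes to $F$. Since $D_n$ is the conditional expectation of $F-\mathbb E[F\mid\mathcal H_{n-1}]$ given $\mathcal J_n$, we have $\|D_n\|\le\varepsilon_{n-1}$. The random law $\mu_n$ is centered and finitely supported.

Step (c) can always be carried out.

**Lemma 3.3 (a bit that preserves the mean).** *Let $F$ be bounded and $Z=(S,T)$ with $T$ finitely valued. There is a fair bit $B$, independent of $Z$, with $\mathbb E[F\mid Z,B]=\mathbb E[F\mid Z]$.*

*Proof.* The law $\mathbb L(X\mid Z)$ is almost surely continuous, being absolutely continuous with respect to $\mathbb L(X\mid S)$. Fix a Borel injection $\iota:\mathbb R^d\to\mathbb R$. Let $V$ be the conditional distribution function of $\iota(X)$ given $Z$, evaluated at $\iota(X)$. Then $V$ is uniform and independent of $Z$.

For each $z$, apply (T2) to $v\mapsto(1,\mathbb E[F\mid Z=z,V=v])$, using a bounded Borel version. By (T3), the cut points can be chosen Borel in $z$. Let $B$ be the parity of the index of the interval containing $V$. Then $\mathbb P(B=1\mid Z)=\frac12$ and $\mathbb E[FB\mid Z]=\frac12\mathbb E[F\mid Z]$. ∎

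**Proposition 3.4 (from absorption to masks).** *Consider a resolution of $F$ and write $U=(U_n)_{n\ge1}$. For each $n$, let $\alpha_n$ be a law that depends only on $(U_1,\dots,U_n)$ and almost surely absorbs $\mu_n$. Assume $\sum_n\mathbb E\int\|x\|\,d\alpha_n(x)<\infty$. Then $F$ has a mask $G$ such that, given $(S,U)$, both $G$ and $G+F$ have law $\alpha_1*\alpha_2*\cdots$.*

We mask each $D_n$ separately, with a uniform variable assembled from bits of index at least $n$.

*Proof.* Let $Z_n:=(S,(U_l,J_l,B_l)_{l<n},U_n)$, which generates $\mathcal I_n$. For each value $z$ of $Z_n$, consider the laws of the pairs $(A,D)$ witnessing that $\alpha_n$ absorbs $\mu_n$. They form a weakly compact set, nonempty for almost every $z$, and the defining conditions are jointly Borel. By (T3), we can select such a law $\pi_z$ in a Borel way. By (T4), there is a Borel map $\Psi_n$ such that $(\Psi_n(Z_n,D_n,W),D_n)$ has conditional law $\pi_{Z_n}$ given $Z_n$, whenever $W$ is uniform and independent of $(Z_n,D_n)$.

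The sets $N_n:=\{2^{n-1}(2j-1):j\ge1\}$ are infinite and disjoint, and $\min N_n\ge n$. Let $W_n$ be the number with binary digits $(B_m)_{m\in N_n}$, and put
$$G_n:=\Psi_n(Z_n,D_n,W_n).$$
Let $R_n$ collect the $U_m$ with $m>n$ and the $B_m$ with $m\ge n$ and $m\notin N_n$.

By (a) and (c), each member of the list $\mathcal J_n,B_n,U_{n+1},B_{n+1},\dots$ is independent of all its predecessors taken together. Hence $W_n$ is uniform, and $\mathcal J_n$, $W_n$, $R_n$ are mutually independent. Since $(Z_n,D_n)$ is $\mathcal J_n$-measurable,
$$\mathbb L\big((G_n,D_n)\mid Z_n,R_n\big)=\pi_{Z_n}.$$

Now $S$, $U$ and all the pairs $(G_l,D_l)$ with $l<n$ are functions of $(Z_n,R_n)$. Indeed, a digit of $W_l$ either has index below $n$ and is part of $Z_n$, or is part of $R_n$. Conditionally on these variables, both $G_n$ and $G_n+D_n$ therefore have law $\alpha_n$.

It follows that, given $(S,U)$, each of the sequences $(G_n)_n$ and $(G_n+D_n)_n$ has law $\bigotimes_n\alpha_n$. The series $G:=\sum_nG_n$ converges absolutely almost surely, and $G+F=\sum_n(G_n+D_n)$. This gives the stated conditional laws. They depend only on $U$, which is independent of $S$ by (a). Hence $G$ is a mask. ∎

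### 3.2 Finitely many groups

We first treat bounded maps and measure the size of the mask.

**Theorem 3.5 (bounded masks).** *Suppose that $S$ takes $k\ge2$ values, each with positive probability, and let $\eta>0$.*

- *(i) Every $F$ with $\|F\|\le1$ and $\mathbb E[F\mid S]=0$ has a mask $G$ with $\mathbb L(G+F)=\mathbb L(G)$ and $\|G\|\le kp+\eta$.*
- *(ii) For $p=1$, there is such an $F$ all of whose masks satisfy $\operatorname{ess\,sup}|G|\ge k-1-\eta$.*

For (i), we convolve one absorbing law for each possible value of $\mu_n$. With an ordinary discretization of $F$, the number of these values could grow like $\varepsilon_{n-1}^{-p}$, and the radii would not be summable. The variables $U_n$ make this number independent of the precision. For (ii), we count zeros of a characteristic function. The obstruction caused by two-valued functions is classical for coboundaries; see [2, Section 2.2].

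*Proof.* (i) Choose the $\varepsilon_n$ so that
$$\sum_{n\ge1}kp\,(2p+2)^{n-1}\varepsilon_{n-1}\le kp+\eta.$$
We build a resolution in which each $J_n$ takes at most $p+1$ values.

Suppose that the finite σ-algebra $\mathcal H_{n-1}$ is built. Partition $\mathbb R^p$ into cubes of diameter $\varepsilon_n$. For each non-null atom $C$ of $\mathcal H_{n-1}$, let $(C_l)_l$ be the finitely many non-null parts of $C$ determined by the cube containing $F$, and let $m_l^C:=\mathbb E[F\mid C_l]$. By (T6), there is a finite convex combination
$$\mathbb P(C_l\mid C)=\sum_v\theta^C_v\lambda^{C,v}_l,$$
where each probability vector $\lambda^{C,v}$ has at most $p+1$ nonzero entries and satisfies $\sum_l\lambda_l^{C,v}m_l^C=\mathbb E[F\mid C]$.

For a family $u=(v_C)_C$, put $q(u):=\prod_C\theta^C_{v_C}$. Then $\sum_uq(u)\lambda_l^{C,v_C}=\mathbb P(C_l\mid C)$. By (T1), each $C_l$ splits into sets $C_{l,u}$ with
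$$\mathbb P(C_{l,u})=\mathbb P(C)\,q(u)\,\lambda_l^{C,v_C},\qquad\mathbb E[F\mathbf 1_{C_{l,u}}]=\mathbb P(C_{l,u})\,m_l^C.$$
On a non-null $C_{l,u}$, let $U_n:=u$, and let $J_n$ be the rank of $l$ among the nonzero entries of $\lambda^{C,v_C}$.

We have $\mathbb P(U_n=u\mid C)=q(u)$ and $\mathbb E[F\mid C,U_n=u]=\mathbb E[F\mid C]$, which is (a). The atoms of $\mathcal J_n$ are the $C_{l,u}$, which gives (b). Lemma 3.3 provides $B_n$.

Once $(U_1,\dots,U_n)$ is fixed, an atom of $\mathcal I_n$ is determined by $S$ and $(J_l,B_l)_{l<n}$. So $\mu_n$ has at most $k(2p+2)^{n-1}$ possible values. Let $\alpha_n$ be the convolution of the laws that Lemma 2.4 associates with them. It absorbs $\mu_n$ and is supported in the ball of radius $kp(2p+2)^{n-1}\varepsilon_{n-1}$. Proposition 3.4 concludes.

(ii) Choose $L_1,\dots,L_{k-1}\in(1,2)$ with pairwise irrational ratios and $\frac12\sum_iL_i\ge k-1-\eta$. Choose $a_i\in(L_i-1,1)$ with $a_i/L_i$ irrational. Let $F$ be centered with values $a_i$ and $a_i-L_i$ in group $i<k$, and let $F=0$ in group $k$.

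If $G$ is a mask, the last group shows that $G$ and $G+F$ have the same law $\alpha$. For nonzero $\xi\in(2\pi/L_i)\mathbb Z$, group $i$ gives $\hat\alpha(\xi)=e^{\mathrm i\xi a_i}\hat\alpha(\xi)$, so $\hat\alpha(\xi)=0$. These zeros are all distinct.

If $|G|\le R$, then $\hat\alpha$ is entire, $\hat\alpha(0)=1$ and $|\hat\alpha(z)|\le e^{R|\operatorname{Im}z|}$. Let $n(t)$ count its zeros of modulus at most $t$. Jensen's formula gives, as $r\to\infty$,
$$\frac r\pi\sum_iL_i-O(\log r)\le\int_0^r\frac{n(t)}t\,dt\le\frac1{2\pi}\int_0^{2\pi}Rr|\sin\theta|\,d\theta=\frac{2Rr}\pi.$$
Hence $R\ge\frac12\sum_iL_i$. ∎

We can now answer the question of the introduction.

**Theorem 3.6 (midpoints of equalizing maps).** *Let $P_1,\dots,P_k$ be continuous probability measures on $\mathbb R^d$, with $k\ge2$.*

- *(i) Assume that $k=2$ or that the $P_i$ are mutually singular. A map $f\in\mathcal G$ that is integrable under every $P_i$ is the midpoint of two equalizing maps if and only if $\int f\,dP_1=\dots=\int f\,dP_k$.*
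- *(ii) Assume that the $P_i$ are mutually singular and $p=1$. An arbitrary $f\in\mathcal G$ is the midpoint of two equalizing maps if and only if those integrals $\int f\,dP_i$ that exist in $[-\infty,\infty]$ are all equal.*

The proof cuts the space into pieces to which Theorem 3.5 applies. Call a random vector $\Phi$ *balanced* if $\mathbb E\langle u,\Phi\rangle^+=\mathbb E\langle u,\Phi\rangle^-$ in $[0,\infty]$ for every $u$. For real variables, this condition and a similar cutting appear in [2].

**Lemma 3.7 (bounded centered pieces).** *If $\Phi$ is balanced, the space can be partitioned, up to a null set, into countably many events on which $\Phi$ is bounded and has integral zero.*

*Proof.* It suffices to find one such event of probability at least $1/4$. Indeed, $\Phi$ remains balanced conditionally on its complement, and we can iterate.

Choose an event $A$ with $\mathbb P(A)\ge1/2$ on which $\Phi$ is bounded. Let $K$ be the set of vectors $\mathbb E[w\Phi]$, where $\frac12\mathbf 1_A\le w\le1$ and $\Phi$ is bounded on $\{w>0\}$. It is a nonempty convex subset of the smallest linear subspace $L$ carrying $\Phi$. For nonzero $u\in L$, balance gives
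$$\sup_{y\in K}\langle u,y\rangle=\mathbb E\langle u,\Phi\rangle^+-\tfrac12\mathbb E\big[\mathbf 1_A\langle u,\Phi\rangle^-\big]>0.$$
By separation in finite dimension, $0\in K$. Take $w$ with $\mathbb E[w\Phi]=0$ and apply (T1) to $(1,\Phi)$ on $\{w>0\}$. We obtain $E\subseteq\{w>0\}$ with $\mathbb P(E)=\mathbb E[w]\ge1/4$ and $\mathbb E[\Phi\mathbf 1_E]=0$. ∎

*Proof of Theorem 3.6.* Let $k=2$. If $P_1=P_2$, there is nothing to prove. Otherwise, as in [6], replace $P_1,P_2$ by the normalized positive and negative parts of $P_1-P_2$. This changes neither $\mathcal E$ nor the condition on the means, and it preserves continuity and integrability. We may thus assume mutual singularity in all cases.

Take $(X,S)$ as in Section 2.1 and $F=f(X)$. Necessity is Proposition 2.2, applied to each coordinate. For sufficiency, set
$$\Phi_f:=\Big(\big(\mathbf 1_{\{S=i\}}-\mathbf 1_{\{S=k\}}\big)\,(1,F)\Big)_{1\le i<k}.$$
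We claim that
$$\text{if }\Phi_f\text{ is balanced, then }F\text{ has a mask.}\tag{1}$$

Let $E$ be a non-null piece given by Lemma 3.7. Then $F$ is bounded on $E$, and neither $\mathbb P(E\cap\{S=i\})$ nor $\mathbb E[F\mathbf 1_{E\cap\{S=i\}}]$ depends on $i$. Under $\mathbb P(\cdot\mid E)$, the conditional mean of $F$ given $S$ is therefore constant. After centering and scaling, Theorem 3.5(i) gives a mask $G_E$ under this probability. Let $G:=G_E$ on each piece $E$. Every piece has the same probability in all groups, so $G$ is a mask. This proves (1).

The linear forms in $\Phi_f$ are the variables $Y=a_S+\langle b_S,F\rangle$ with $\sum_ia_i=0$ and $\sum_ib_i=0$. In case (i), $Y$ is integrable and centered. In case (ii), there are three possibilities.

- All $b_i$ vanish. Then $Y$ is bounded and centered.
- Some group with $b_i\ne0$ has no mean. Then $\mathbb E Y^+=\mathbb E Y^-=\infty$.
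- The groups with $b_i\ne0$ share a mean $m$. If $m$ is finite, $Y$ is integrable and centered. If $m$ is infinite, then $\mathbb E Y^+=\mathbb E Y^-=\infty$, because the $b_i$ take both signs.

So $\Phi_f$ is balanced. ∎

**Remark 3.8 (three overlapping groups).** The assumption in (i) cannot be dropped. Let $R_0,\dots,R_3$ be continuous laws carried by disjoint sets, and let $f=j$ on the $j$th set. Let $P_1,P_2,P_3$ be their mixtures with weights
$$\tfrac18(2,2,2,2),\qquad\tfrac18(3,0,3,2),\qquad\tfrac18(2,3,0,3).$$
Then $f$ has mean $3/2$ in every group. A real map $g$ is equalizing if and only if $c_j(\xi):=\int e^{\mathrm i\xi g}dR_j$ is affine in $j$ for every $\xi$. If $g+f$ is equalizing too, then $z^jc_j(\xi)$ is also affine in $j$, where $z=e^{\mathrm i\xi}$.

For $z\ne1$, the sequences $1,j,z^j,jz^j$ are a basis of solutions of a linear recurrence of order four, so they are linearly independent on $\{0,1,2,3\}$. Hence $c_j(\xi)=0$ for $0<\xi<2\pi$. This contradicts continuity at $\xi=0$.

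### 3.3 Arbitrary protected attributes

The bounds of Theorem 3.5 diverge with the number of groups. Masks nevertheless exist for every attribute, including a continuous one such as age, and a single law serves for all of them.

**Theorem 3.9 (universal masks and their tails).** *Let $\omega$ be a weight.*

- *(i) If $I(\omega)<\infty$, there is a symmetric law $\beta$ on $\mathbb R^p$, depending only on $\omega$ and $p$, with finite moments of all orders and $\int e^{\omega(\|x\|)}d\beta(x)<\infty$, that has the following property. Every $F$ with $\|F\|\le1$ and $\mathbb E[F\mid S]=0$ has a mask $G$ with $\mathbb L(G)=\mathbb L(G+F)=\beta$.*
- *(ii) If $I(\omega)=\infty$ and $S$ is not almost surely finitely valued, there is such an $F$ all of whose masks satisfy $\mathbb E\,e^{\omega(\|G\|)}=\infty$.*

*In particular, a bounded random vector is the sum of two vectors, each independent of $S$, if and only if its conditional mean given $S$ is constant.*

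For instance, $\mathbb E\,e^{\|G\|^\theta}<\infty$ can be guaranteed for every $0<\theta<1$, but not for $\theta=1$. Both parts come from laws whose characteristic function has compact support. Lemma A.1 constructs one that absorbs all the $\mu_n$ after scaling, and the proof of (ii) shows that such laws are unavoidable.

*Proof.* (i) Let $\alpha$ be the law of Lemma A.1, and $A\sim\alpha$. Every law in the ball of radius $p$ is a convolution factor of $\alpha$. By Lemma 2.4, $\alpha$ therefore absorbs every centered, finitely supported law in the unit ball.

By dominated convergence, we can choose $0<\varepsilon_n\le2^{-n}$ with $\mathbb E\,e^{\omega(\varepsilon_n\|A\|)}\le1+2^{-n}$ for $n\ge1$. Take $U_n$ constant. Let $J_n$ record the cube containing $F$ in a partition of $\mathbb R^p$ into cubes of diameter $\varepsilon_n$, and take $B_n$ from Lemma 3.3. This is a resolution, and $\alpha_n:=\mathbb L(\varepsilon_{n-1}A)$ absorbs $\mu_n$.

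Proposition 3.4 gives a mask with $\beta:=\mathbb L(\sum_{n\ge0}\varepsilon_nA_n)$, where the $A_n$ are independent copies of $A$. This law is symmetric and has all moments by Minkowski's inequality. By subadditivity,
$$\int e^{\omega(\|x\|)}d\beta(x)\le\prod_{n\ge0}\mathbb E\,e^{\omega(\varepsilon_n\|A\|)}<\infty.$$

(ii) Considering first coordinates, we may take $p=1$. Choose disjoint non-null events $E_0,E_1,\dots$ in $\sigma(S)$, a fair sign $\zeta$ independent of $S$, and a sequence $(a_j)_{j\ge1}$ dense in $(0,1)$. Let $F:=a_j\zeta$ on $E_j$ for $j\ge1$, and $F:=0$ elsewhere.

If $G$ is a mask, conditioning on $E_0$ shows that $G$ and $G+F$ have the same law $\gamma$. Conditioning on $E_j$ gives $\hat\gamma(\pi/a_j)=-\hat\gamma(\pi/a_j)$. By density and continuity, $\hat\gamma$ vanishes outside $[-\pi,\pi]$. By Fourier inversion, $\gamma$ has a density $h$ that is Lipschitz, say with constant $\ell$.

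If $\mathbb E\,e^{\omega(|G|)}$ were finite, Markov's inequality would give
$$\frac{h(x)^2}{2\ell}\le\mathbb P(|G|\ge|x|)=O\big(e^{-\omega(|x|)}\big).$$
Then (T5), applied to $\psi=\hat\gamma$ and the weight $\omega/2$, would yield $I(\omega)<\infty$.

The last assertion follows from (i) and Proposition 2.2. ∎

**Remark 3.10 (unbounded vectors).** With infinitely many groups, boundedness cannot be replaced by a moment condition. With the events above, let $F$ be centered with values $a_j$ and $a_j-j$ on $E_j$ for $j\ge1$, where now $a_j\in(0,1)$ is arbitrary, and let $F=0$ elsewhere. The law $\gamma$ of a mask would satisfy $\hat\gamma(2\pi/j)=0$ for all $j$, which contradicts continuity at $0$. Yet the value $a_j-j$ has conditional probability $a_j/j$, which can be as small as we like.

## 4 Applications

### 4.1 Convex relaxations of statistical parity

For a binary attribute, the constraint $\operatorname{Cov}(f(X,S),S)=0$ considered in [6, 20] is the equality of the group means. By Theorem 3.6, the integrable predictors that it allows are exactly the integrable averages of two predictors satisfying statistical parity.

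In [6], nonconvexity is used to show that no convex loss vanishes exactly on $\mathcal E$. On the whole class $\mathcal G$, much more is true.

**Corollary 4.1 (the convex hull is everything).** *Under the assumptions of Theorem 3.6(i) on the measures, every $f\in\mathcal G$ is the average of three equalizing maps, whatever its group means. Hence a convex loss $\mathcal L:\mathcal G\to[0,\infty]$ that vanishes on $\mathcal E$ is identically zero.*

Some of the three maps must be nonintegrable when the group means differ. That three marginals without a mean need not determine the mean of their sum is known from [5, 16].

*Proof.* As before, we may assume mutual singularity. Choose $r_n\ge2^n$ with $P_i(\|f\|>r_n)\le4^{-n}$ for all $i$ and $n\ge1$. Let $e_1,\dots,e_p$ be the canonical basis, and set
$$R:=\sum_{n\ge1}\frac{2^{-n}}{2p}\sum_{j=1}^p\big(\delta_{nr_ne_j}+\delta_{-nr_ne_j}\big).$$
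Since the $P_i$ are continuous and mutually singular, some $h\in\mathcal G$ pushes each of them to $R$.

For a unit vector $u$, we have $\langle u,f-h\rangle\ge(np^{-1/2}-1)r_n$ with $P_i$-probability at least $2^{-n}/(2p)-4^{-n}$. Letting $n\to\infty$ gives $\int\langle u,f-h\rangle^+dP_i=\infty$ for all $i$ and all $u\ne0$. So a linear form in $\Phi_{f-h}$ with some $b_i\ne0$ has infinite positive and negative parts, and the other forms are centered.

By (1), there is $g\in\mathcal E$ with $g+f-h\in\mathcal E$. Then $f$ is the average of $3h$, $3(g+f-h)$ and $-3g$. The claim on $\mathcal L$ follows by convexity. ∎

Unless the $P_i$ all coincide, some bounded map has unequal group means. By Theorem 3.6, two terms do not suffice for it.

### 4.2 Martingales and random walks

Let $(\mathcal A_t)_{t\in\mathbb N}$ be a filtration on an arbitrary probability space. Following [7], it has *atomless innovations* if for each $t\ge1$ there is an $\mathcal A_t$-measurable uniform variable $V_t$ independent of $\mathcal A_{t-1}$.

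**Corollary 4.2 (two random walks).** *Let $\beta$ be a law given by Theorem 3.9(i). Let $M$ be a martingale in $\mathbb R^p$ for a filtration with atomless innovations, with $M_0=0$ and $\|M_t-M_{t-1}\|\le1$. Then $M=R'-R$, where $R$ and $R'$ are adapted random walks: the step of each at time $t$ is independent of $\mathcal A_{t-1}$ and has law $\beta$.*

*Proof.* Fix $t$. Put $F:=M_t-M_{t-1}$ and $X:=(F,V_t)$, and let $S$ be the random measure $\mathbb L(X\mid\mathcal A_{t-1})$. Then $\mathbb L(X\mid S)=S$ is continuous and $\mathbb E[F\mid S]=0$.

Theorem 3.9 gives a mask $G_t=g(X,S)$, which is $\mathcal A_t$-measurable. Its law given $\mathcal A_{t-1}$ is $g(\cdot,S)_\sharp S$. This is also its law given $S$, namely $\beta$. The same holds for $G_t+F$. Take $R_t:=\sum_{s\le t}G_s$ and $R':=R+M$. ∎

## 5 Conclusion

For two continuous groups, or finitely many mutually singular ones, a single averaging of equalizing maps reaches every integrable map with equal group means. The two terms may have to be large. Their size is linear in the number of groups, and with infinitely many groups it is governed by the integral $I(\omega)$.

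Several questions remain. We have not located the optimal constant of Theorem 3.5 within $[k-1,k]$ for $p=1$, nor its true dependence on $p$. Remarks 3.8 and 3.10 also show that further obstructions appear for three or more overlapping groups, and for unbounded maps with infinitely many groups. We do not know how to describe the midpoints in those two settings.

## Appendix A. A common multiple of all laws on a ball

**Lemma A.1 (universal multiple).** *Let $\omega$ be a weight with $I(\omega)<\infty$. There is a symmetric law $\alpha$ on $\mathbb R^p$, with finite moments of all orders and $\int e^{\omega(\|x\|)}d\alpha(x)<\infty$, such that for every law $\nu$ in the ball of radius $p$ there is a law $\nu'$ with $\alpha=\nu*\nu'$.*

The proof inverts $\hat\nu$ near the origin by a geometric series, as in Wiener's lemma, and uses a weighted norm to keep the quotient nonnegative. Related constructions of nonnegative convolution quotients appear in [17, 18].

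*Proof.* *Step 1: a larger weight.* By dominated convergence, choose $0<c_j\le2^{-j}$ such that the weight $\min(\omega(t),c_jt)$ has integral $I$ at most $2^{-j}$. Then
$$\rho(t):=\sqrt t+\sum_{j\ge1}\min(\omega(t),c_jt)$$
is a weight with $I(\rho)<\infty$. The ratio $\omega(t)/t$ is nonincreasing, and it tends to $0$ because $I(\omega)<\infty$. Hence, for every $M$,
$$\rho(t)\ge\sqrt t+M\omega(t)\quad\text{for all large }t.\tag{2}$$
Put $w(x):=e^{\rho(\|x\|)}$ and $\|\varphi\|_w:=\int|\varphi|\,w\,dx$. Then $w(x+y)\le w(x)w(y)$, and $1/w$ is integrable.

*Step 2: two kernels.* Take $\psi$ from (T5) for the weight $\rho$. Translating $\hat\psi$ preserves its decay, so we may assume $\hat\psi(0)\ne0$. Let $\kappa$ be the even part of $x\mapsto\prod_j|\hat\psi(x_j)|^2$. Then $0\le\kappa\le Cw^{-2}$, so $\|\kappa\|_w<\infty$. Moreover $\kappa(0)>0$, and $\hat\kappa$ is supported in a cube $K=[-R,R]^p$.

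Put $\chi(x):=c\,\kappa(x)\prod_j\sin(2Rx_j)/x_j$. Its Fourier transform is a multiple of $\hat\kappa*\mathbf 1_{2K}$, which equals $(2\pi)^p\kappa(0)$ on $K$. Choose $c$ so that $\hat\chi=1$ on $K$. Note that $\chi$ is real and $\|\chi\|_w<\infty$.

Let $a$ be the probability density proportional to $\kappa*(1/w)$. It is even, $\hat a$ vanishes outside $K$, and submultiplicativity gives
$$a(x-y)\le w(y)\,a(x),\qquad a(x)\le C'/w(x).\tag{3}$$

*Step 3: division.* Translation is continuous for $\|\cdot\|_w$. So there is $r\in(0,1)$ with $\|\chi-\chi(\cdot-y)\|_w\le\frac12$ whenever $\|y\|\le r$.

Let $\nu$ be a law in the ball of radius $r$, and put $h:=\chi-\nu*\chi$. Then $\|h\|_w\le\frac12$. By (3) and induction, $|h^{*n}*a|\le2^{-n}a$. Therefore
$$b:=a+\sum_{n\ge1}h^{*n}*a$$
satisfies $0\le b\le2a$ and $\hat b=\hat a/(1-\hat h)$. On $K$ we have $1-\hat h=\hat\nu$, and outside $K$ we have $\hat a=\hat b=0$. Thus $a=\nu*b$, and $b$ is a probability density.

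*Step 4: scaling.* Let $\alpha$ be the image of $a(x)\,dx$ under multiplication by $M:=p/r$. By Step 3, every law in the ball of radius $p$ is a convolution factor of $\alpha$. Concavity gives $\omega(Mt)\le M\omega(t)$, so the integrability claims follow from (2) and (3). ∎

## References

[1] T. Adams and J. Rosenblatt. Joint coboundaries. *Contemp. Math.* 698, 2017.

[2] T. Adams and J. Rosenblatt. Existence and non-existence of solutions to the coboundary equation for measure preserving systems. arXiv:1902.09045.

[3] A. Ber, M. Borst and F. Sukochev. Full proof of Kwapień's theorem on representing bounded mean zero functions on $[0,1]$. arXiv:1911.13006.

[4] A. Ber, M. Borst, S. Borst and F. Sukochev. A multidimensional solution to additive homological equations. arXiv:2107.11248.

[5] R. Chen and L. A. Shepp. On the sum of symmetric random variables. *Amer. Statist.* 37, 1983.

[6] L. De Lara, M. Deronzier, A. González-Sanz and V. Foy. On the nonconvexity of push-forward constraints and its consequences in machine learning. *SIAM J. Math. Data Sci.*, doi:10.1137/24M1645036. The statement for continuous measures is in the arXiv version.

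[7] F. Delbaen. Martingales with independent increments. arXiv:2406.18716.

[8] F. Delbaen and C. Majumdar. Convergence results for approximation with independent variables. arXiv:2405.19780.

[9] A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.* 1, 1951.

[10] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[11] A. E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9, 1934.

[12] O. Kallenberg. *Foundations of Modern Probability*, 3rd ed. Springer, 2021.

[13] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[14] S. Kwapień. Linear functionals invariant under measure preserving transformations. *Math. Nachr.* 119, 1984.

[15] T. Mao, B. Wang and R. Wang. Sums of standard uniform random variables. *J. Appl. Probab.* 56, 2019.

[16] G. Puccetti, P. Rigo, B. Wang and R. Wang. Centers of probability measures without the mean. arXiv:1704.02660.

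[17] L. Pomatto, P. Strack and O. Tamuz. Stochastic dominance under independent noise. *J. Polit. Econ.* 128, 2020.

[18] I. Z. Ruzsa and G. J. Székely. Convolution quotients of nonnegative functions. *Monatsh. Math.* 95, 1983.

[19] G. Simons. An unexpected expectation. *Ann. Probab.* 5, 1977.

[20] M. B. Zafar, I. Valera, M. Gomez Rodriguez and K. P. Gummadi. Fairness constraints: mechanisms for fair classification. *AISTATS*, 2017.
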